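# Oscillating errors in the forward-backward method: an exact stability criterion in Hilbert spaces and sharp exponents in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward-backward method, with or without viscosity, when its errors are not summable. In a real Hilbert space of dimension at least three, we determine the error sequences for which the computed iterates stay at a bounded distance from the exact ones for every monotone problem, solvable or not. They are exactly the sequences $e_n=a_n+b_{n+1}-b_n$ with $\sum\|a_n\|<\infty$ and $\sum\|b_n\|^2<\infty$. Every other sequence already fails for one Lipschitz convex function and a constant step. In a Banach space, the corresponding uniform estimate with exponent $q\in(1,2]$ holds if and only if the norm is $q$-uniformly smooth. For solvable convex minimization problems in Hilbert spaces, with steps in the usual range, we prove weak convergence under a second condition on the errors alone. It yields almost sure weak convergence for orthogonal random errors with $\sum\mathbb E\|e_n\|^2\log^2n<\infty$, and this is the exact threshold for nonincreasing second moments.

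*Mathematics Subject Classification.* 47H06, 47J25, 46B20, 90C25.

*Key words and phrases.* Accretive operators, forward-backward method, proximal point algorithm, computational errors, uniform smoothness.

## 1. Introduction

A zero of a maximal monotone operator $B$ on a Hilbert space $H$ is usually approximated through the resolvents $J_r^B=(I+rB)^{-1}$. Rockafellar [11] allowed these to be evaluated inexactly, as in
$$x_{n+1}=J^B_{r_n}(x_n+e_n).$$
If $B$ has a zero and $\inf r_n>0$, the iterates converge weakly provided that $\sum\|e_n\|<\infty$. The case $B=0$ shows that no weaker condition on the numbers $\|e_n\|$ is enough.

The same hypothesis is used for the inclusion $0\in(A+B)x$; see [3] for Hilbert spaces and [8] for accretive operators in Banach spaces. Qin, Ansari and Yao [10] considered the viscosity scheme
$$y_n=(1-\alpha_n)x_n+\alpha_nf(x_n),\qquad x_{n+1}=J^B_{r_n}(y_n-r_nAy_n+e_n),\tag{1.1}$$
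and proved its strong convergence for summable errors in $q$-uniformly smooth spaces, with no convexity assumption on the norm. Their experiments use $e_n=n^{-2}\sin n$. These errors oscillate, but a condition on $\|e_n\|$ cannot take advantage of that. This raises the question of which sequences of *vectors* $e_n$ the method tolerates. A nonlinear map acts between any two errors, so cancellation in $\sum e_n$ need not survive in the iterates.

For a Banach space $E$, let $\mathcal E_q(E)$ be the linear space of sequences that can be written as
$$e_n=a_n+b_{n+1}-b_n\tag{1.2}$$
with $\sum\|a_n\|<\infty$ and $\sum\|b_n\|^q<\infty$. We prove the following.

* If $\dim H\ge3$, the inexact iterates stay at a bounded distance from the exact ones for every problem, solvable or not, if and only if $\{e_n\}\in\mathcal E_2(H)$. The same condition is necessary and sufficient for a bound that is uniform over solvable problems (Theorem 3.3).
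* In a $q$-uniformly smooth space, errors in $\mathcal E_q(E)$ satisfy a uniform stability estimate, so they may replace summable errors in the theorem of [10]. The estimate characterizes $q$-uniform smoothness (Theorems 3.1 and 3.2).
* For a convex minimization problem in $H$ that has a solution, the method without viscosity converges weakly under a condition on dyadic block sums, which admits errors outside $\mathcal E_2(H)$ (Theorem 3.4). As a consequence, the Rademacher–Menshov theorem on orthogonal series extends to the proximal gradient method with no loss (Corollary 3.3).

The description of individual error sequences is exact for stability in Hilbert spaces. For mere convergence on each solvable problem, and for non-Hilbert spaces, we prove sufficient conditions and the sharpness statements given below, but not a description of every admissible sequence.

Several earlier ideas enter the proofs. In a Hilbert space with $A=0$ and $a_n=\alpha_n=0$, the shifted variable $x_n-b_n$ performs an extragradient step of the kind introduced by Solodov and Svaiter [12], so that case of the sufficiency argument is essentially implicit in their work. The same shift is used in the analysis of error feedback [5]. Decompositions of the noise are classical in stochastic approximation, where necessary and sufficient conditions are known for vanishing steps and a stable equilibrium [14]. Atchadé, Fort and Moulines [1] allow cancellation in the proximal gradient method, but their deterministic criterion involves the iterates themselves. Other recent treatments of nonsummable errors are [2, 7]. Our dyadic argument borrows from the proof of the Rademacher–Menshov theorem [6] and from Young's integral [17]. I know of no earlier form of the necessity in Theorem 3.3 or of Theorem 3.4.

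Section 2 contains definitions and lemmas. Section 3 treats Banach spaces, Hilbert spaces and convex minimization in turn, and ends with two examples.

## 2. Preliminaries

All spaces are real, and $1<q\le2$. The generalized duality mapping of $E$ is
$$\mathfrak J_q(x)=\{x^*\in E^*:\ \langle x,x^*\rangle=\|x\|^q,\ \|x^*\|=\|x\|^{q-1}\}.$$
The space $E$ is *$q$-uniformly smooth* if, for some constant $c$,
$$\|x+y\|+\|x-y\|\le 2+c\|y\|^q\qquad\text{whenever }\|x\|=1.$$
In that case $\mathfrak J_q$ is single-valued.

An operator $B\subset E\times E$ is *accretive* if for all $v_i\in Bx_i$ there is $x^*\in\mathfrak J_q(x_1-x_2)$ with $\langle v_1-v_2,x^*\rangle\ge0$. It is *$m$-accretive* if, in addition, $I+rB$ is onto for all $r>0$. In a smooth space, $A:C\to E$ is *$\alpha$-inverse strongly accretive*, where $\alpha>0$, if
$$\langle Ax-Ay,\mathfrak J_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q,\qquad x,y\in C.$$
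For a proper lower semicontinuous convex function $g$ on a Hilbert space, we write $\operatorname{prox}_g=J_1^{\partial g}$.

**Lemma 2.1** ([15]). *If $E$ is $q$-uniformly smooth, there is $K_q>0$ such that*
$$0\le\|x+y\|^q-\|x\|^q-q\langle y,\mathfrak J_q(x)\rangle\le K_q\|y\|^q,\qquad x,y\in E.$$

In a Hilbert space we take $q=2$ and $K_2=1$. We call the data of (1.1) *admissible* if the following hold:

* $E$ is $q$-uniformly smooth, $C\subset E$ is closed and convex, and $x_0\in C$;
* $B$ is $m$-accretive with $D(B)\subset C$, and $A:C\to E$ is $\alpha$-inverse strongly accretive;
* $f:C\to C$ is Lipschitz with constant $\kappa<1$, and $\alpha_n\in[0,1]$;
* $0<r_n\le\bar r<r^*:=(q\alpha/K_q)^{1/(q-1)}$.

The choice $\alpha_n\equiv0$ is allowed, and $A+B$ need not have a zero. By Lemma 2.1,
$$\|(I-rA)x-(I-rA)y\|^q\le\|x-y\|^q-r(q\alpha-K_qr^{q-1})\|Ax-Ay\|^q,$$
so $I-rA$ is nonexpansive for $0<r\le r^*$.

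**Lemma 2.2** ([10, Theorem 3.1], without errors). *Let the data be admissible, let $(A+B)^{-1}(0)\neq\emptyset$, and suppose that*

(a) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ *and* $\sum|\alpha_{n+1}-\alpha_n|<\infty$;

(b) $\inf r_n>0$ *and* $\sum|r_{n+1}-r_n|<\infty$.

*If $e_n\equiv0$, then $\{x_n\}$ converges strongly to the point $\bar x=\Pi f(\bar x)$, where $\Pi$ is the sunny nonexpansive retraction of $C$ onto $(A+B)^{-1}(0)$.*

**Lemma 2.3** ([16]). *Let $s_n\ge0$ and $s_{n+1}\le(1-t_n)s_n+\varepsilon_nt_n+\gamma_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\varepsilon_n\to0$, $\gamma_n\ge0$ and $\sum\gamma_n<\infty$. Then $s_n\to0$.*

The next lemma is the discrete Hardy–Littlewood maximal inequality in $\ell^2$, applied to the numbers $\|\xi_{n+1}-\xi_n\|$.

**Lemma 2.4** ([4]). *If $\sum\|\xi_{n+1}-\xi_n\|^2<\infty$, then*
$$\sum_n\ \sup_{m\ne n}\frac{\|\xi_m-\xi_n\|^2}{|m-n|^2}<\infty.$$

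**Lemma 2.5.** *Let $E$ be $q$-uniformly smooth and let $b,d,u,v\in E$.*

(a) *If $\langle v,\mathfrak J_q(d)\rangle\ge0$, then $\|d-b\|^q\le\|d+v-b\|^q+K_q\|b\|^q$.*

(b) *If $0<\theta<1$ and $\|d-u/\theta\|\le\|d\|$, then $\|d-u-b\|^q\le\|d-b\|^q+K_q(1-\theta)^{1-q}\|b\|^q$.*

*Proof.* The two halves of Lemma 2.1 give
$$\|d+v-b\|^q\ge\|d\|^q-q\langle b,\mathfrak J_q(d)\rangle\ge\|d-b\|^q-K_q\|b\|^q,$$
which is (a). For (b), write $d-u-b=\theta(d-u/\theta)+(1-\theta)(d-b/(1-\theta))$. Convexity and Lemma 2.1 give
$$\|d-u-b\|^q\le\|d\|^q-q\langle b,\mathfrak J_q(d)\rangle+K_q(1-\theta)^{1-q}\|b\|^q.$$
The first two terms on the right add up to at most $\|d-b\|^q$. □

**Lemma 2.6.** *Let $H$ be a Hilbert space and let $\{e_n\}\notin\mathcal E_2(H)$. For every index $N$ and all $\varepsilon,\Lambda>0$, there is a finitely supported sequence $\{z_n\}\subset H$, vanishing for $n\le N$, such that*
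$$\sup\|z_n\|\le\tfrac12,\qquad\sum\|z_{n+1}-z_n\|^2\le\varepsilon,\qquad\sum\langle e_n,z_{n+1}\rangle>\Lambda.$$

*Proof.* Embed the finitely supported sequences that vanish for $n\le N$ into $c_0(H)\times\ell^2(H)$ by $z\mapsto(\{z_{n+1}\},\{z_{n+1}-z_n\})$. If the assertion fails, the functional $z\mapsto\sum\langle e_n,z_{n+1}\rangle$ is bounded on this subspace. By the Hahn–Banach theorem, there are $a\in\ell^1(H)$ and $b\in\ell^2(H)$ such that
$$\sum\langle e_n,z_{n+1}\rangle=\sum\langle a_n,z_{n+1}\rangle-\sum\langle b_n,z_{n+1}-z_n\rangle$$
for all such $z$. Hence (1.2) holds for $n\ge N$. Changing finitely many $a_n$ gives $\{e_n\}\in\mathcal E_2(H)$, a contradiction. □

## 3. Main results

Let $\{x_n\}$ be generated by (1.1). We denote by $\{x_n^m\}_{n\ge m}$ the sequence that starts from $x_m^m=x_m$ and follows (1.1), with the same parameters, without errors.

**Theorem 3.1.** *Let the data be admissible, and let $\{a_n\},\{b_n\}\subset E$ satisfy* (1.2).

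(i) *There is a constant $M$, depending only on $q$, $K_q$, $\kappa$ and $\bar r/r^*$, such that for all $m\ge0$*
$$\sup_{n\ge m}\|x_n-x_n^m\|\le\sum_{n\ge m}\|a_n\|+M\Big(\sum_{n\ge m}\|b_n\|^q\Big)^{1/q}.$$

(ii) *Suppose that $\sum\alpha_n=\infty$ and*
$$\|a_n\|+\|b_n\|^q+\|b_{n+1}\|^q\le\varepsilon_n\alpha_n+\gamma_n,\tag{3.1}$$
*where $\varepsilon_n,\gamma_n\ge0$, $\varepsilon_n\to0$ and $\sum\gamma_n<\infty$. Then $\|x_n-x_n^0\|\to0$.*

*Proof.* Fix $m$, and let $y_n^m$ be the intermediate points of the exact sequence. Put
$$d_n=x_n-x_n^m,\qquad w_n=d_n-b_n,\qquad d_n'=y_n-y_n^m,\qquad u_n=r_n(Ay_n-Ay_n^m),$$
and let $t_n=(1-\kappa)\alpha_n$ and $\theta=\bar r/r^*$. We follow $w_n$ through the three parts of one iteration.

For the viscosity step, we have $d_n'-b_n=(1-\alpha_n)w_n+\alpha_n(f(x_n)-f(x_n^m)-b_n)$. Therefore
$$\|d_n'-b_n\|\le(1-t_n)\|w_n\|+t_n\frac{1+\kappa}{1-\kappa}\|b_n\|.$$
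For the forward step, $r_n/\theta\le r^*$ gives $\|d_n'-u_n/\theta\|\le\|d_n'\|$. Lemma 2.5(b) and the convexity of $t\mapsto t^q$ now yield
$$\|d_n'-u_n-b_n\|^q\le(1-t_n)\|w_n\|^q+M_0\|b_n\|^q,\qquad M_0=\Big(\frac{1+\kappa}{1-\kappa}\Big)^q+K_q(1-\theta)^{1-q}.$$
For the backward step, accretivity of $B$ gives $d_{n+1}+v_n=d_n'-u_n+e_n$ with $\langle v_n,\mathfrak J_q(d_{n+1})\rangle\ge0$. By (1.2) and Lemma 2.5(a),
$$\|w_{n+1}\|^q\le\|d_n'-u_n-b_n+a_n\|^q+K_q\|b_{n+1}\|^q.$$

Set $\beta_n=M_0(\|b_n\|^q+\|b_{n+1}\|^q)$. Minkowski's inequality in $\mathbb R^2$ gives
$$\|w_{n+1}\|\le\|a_n\|+\big((1-t_n)\|w_n\|^q+\beta_n\big)^{1/q}.$$
Define $\lambda_m=0$, $\mu_m=\|b_m\|^q$ and
$$\lambda_{n+1}=(1-t_n)^{1/q}\lambda_n+\|a_n\|,\qquad\mu_{n+1}=(1-t_n)\mu_n+\beta_n.$$
By induction, using Minkowski's inequality again, $\|w_n\|\le\lambda_n+\mu_n^{1/q}$. Thus
$$\|d_n\|\le\lambda_n+\mu_n^{1/q}+\|b_n\|.$$
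This proves (i) with $M=1+(1+2M_0)^{1/q}$.

Under (3.1) we have $b_n\to0$. Since $(1-t_n)^{1/q}\le1-t_n/q$, Lemma 2.3 gives $\lambda_n\to0$ and $\mu_n\to0$. This proves (ii). □

Theorem 3.1(ii) and Lemma 2.2 together give the following result.

**Corollary 3.1.** *Let the data and parameters be as in Lemma 2.2. If the errors satisfy* (1.2) *and* (3.1), *in particular if $\{e_n\}\in\mathcal E_q(E)$, then the sequence* (1.1) *converges strongly to $\bar x$.*

For instance, suppose that the forward increment is rounded with error feedback. That is, one rounds $r_nAy_n+b_n$ to a vector $\hat u_n$, uses $\hat u_n$ in place of $r_nAy_n$, and stores the remainder $b_{n+1}=r_nAy_n+b_n-\hat u_n$. Then $e_n=b_{n+1}-b_n$, so $q$-summable rounding errors are enough.

The smoothness assumption in Theorem 3.1 cannot be weakened.

**Theorem 3.2.** *For a Banach space $E$ and $1<q\le2$, the following are equivalent.*

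(a) *$E$ is $q$-uniformly smooth.*

(b) *There is $M>0$ such that, for every $m$-accretive $B$, every $p\in B^{-1}(0)$ and every $\{b_n\}\subset E$, the sequence $x_0=p$, $x_{n+1}=J_1^B(x_n+b_{n+1}-b_n)$ satisfies $\sup_n\|x_n-p\|^q\le M\sum\|b_n\|^q$.*

*Proof.* Theorem 3.1(i), with $A=0$ and $\alpha_n=0$, shows that (a) implies (b).

Assume (b). Let $\|p\|=1$, and choose $p^*\in E^*$ with $\|p^*\|=p^*(p)=1$. The mapping $x\mapsto\|x\|p$ is nonexpansive, so
$$Bx=x-\|x\|p\tag{3.2}$$
is $m$-accretive, and $Bp=0$. Let $h\in\ker p^*$ satisfy $0<2^{q+1}M\|h\|^q\le1$, and let $N$ be the integer part of $(2^{q+1}M\|h\|^q)^{-1}$. For $1\le n\le 2N$, put $b_n=-2h$ if $n$ is odd and $b_n=h$ if $n$ is even. Let all other $b_n$ vanish. By (b), $\|x_n-p\|\le1$ for all $n$.

Write $x_n=R_np+h_n$ with $h_n\in\ker p^*$. The resolvent equation splits into
$$2h_{n+1}=h_n+b_{n+1}-b_n,\qquad R_{n+1}-R_n=\|x_{n+1}\|-R_{n+1}.$$
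Hence $h_n=(-1)^nh$ for $1\le n\le2N$. Since $R_n\le2$, for these $n$ we have
$$R_n-R_{n-1}\ge\|2p+(-1)^nh\|-2\ge0.$$
Summing gives $N(\|2p+h\|-2)\le1$, so $\|2p+h\|\le2+2^{q+2}M\|h\|^q$. For larger $h$ we use $\|2p+h\|\le2+\|h\|$. It follows that
$$\|p+h\|\le1+M'\|h\|^q\qquad\text{for all }h\in\ker p^*,$$
where $M'$ depends only on $M$ and $q$.

If $\|y\|\le\frac12$, apply this to $h=(y-p^*(y)p)/(1+p^*(y))$ to get
$$\|p+y\|\le1+p^*(y)+2^{2q-1}M'\|y\|^q.$$
Adding the inequalities for $y$ and $-y$ gives the estimate required in (a). For $\|y\|>\frac12$ it follows from the triangle inequality. □

We now turn to a Hilbert space $H$. Given $\{e_n\}\subset H$ and a Lipschitz convex function $G:H\to\mathbb R$, consider
$$x_0=\tilde x_0=0,\qquad x_{n+1}=\operatorname{prox}_G(x_n+e_n),\qquad\tilde x_{n+1}=\operatorname{prox}_G(\tilde x_n),\tag{3.3}$$
and put $d(G)=\sup_n\|x_n-\tilde x_n\|$.

**Theorem 3.3.** *Let $H$ be a Hilbert space with $3\le\dim H\le\infty$. For a sequence $\{e_n\}\subset H$, the following are equivalent.*

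(a) $\{e_n\}\in\mathcal E_2(H)$.

(b) *For all admissible data in $H$, the numbers $\sup_{n\ge m}\|x_n-x_n^m\|$ are finite and tend to $0$ as $m\to\infty$.*

(c) *$d(G)<\infty$ for every Lipschitz convex function $G$.*

(d) *The numbers $d(G)$ have a common finite bound as $G$ ranges over the Lipschitz convex functions that attain their minimum.*

*Proof.* By Theorem 3.1(i), (a) implies (b) and (d). Clearly (b) implies (c). Suppose that (a) fails. We construct $G$ with $d(G)=\infty$.

*Case 1: the partial sums of $\sum e_n$ are unbounded.* Take $G=0$.

*Case 2: the partial sums are bounded and $\sum\|e_n\|^2=\infty$.* Among two orthonormal vectors, at least one, say $w$, satisfies $\sum\|Pe_n\|^2=\infty$, where $P$ is the orthogonal projection onto $w^\perp$. Take $G(x)=\|x\|-\langle x,w\rangle$. Then $\tilde x_n=0$, and
$$x_n+e_n-x_{n+1}=\theta_{n+1}-w,\qquad\|\theta_{n+1}\|\le1,\qquad x_{n+1}=\|x_{n+1}\|\theta_{n+1}.$$
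Suppose that $\{x_n\}$ is bounded. Taking inner products with $w$ and summing, we obtain $\sum(1-\langle\theta_n,w\rangle)<\infty$. Since $\|P\theta_n\|^2\le2(1-\langle\theta_n,w\rangle)$, both $\{P\theta_n\}$ and $\{Px_n\}$ are square summable. Then so is $Pe_n=Px_{n+1}-Px_n+P\theta_{n+1}$, a contradiction.

*Case 3: $\sum\|e_n\|^2<\infty$.* Write $H$ as an orthogonal sum of three nonzero closed subspaces. For one of them, say $H_0$, the projection of $\{e_n\}$ does not belong to $\mathcal E_2(H_0)$. Choose unit vectors $u$ and $w$, one in each of the other two summands. Let $Y=u^\perp$, and let $e_n'$ be the projection of $e_n$ onto $Y$.

We first amplify the errors by projecting onto slowly turning lines in $Y$. We then use the coordinate along $u$ to record time, so that all these projections are carried out by a single proximal mapping.

*Step 1.* We construct unit vectors $p_n\in Y$, with $p_0=w$, such that the numbers
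$$R_0=0,\qquad R_{n+1}=\langle R_np_n+e_n,\,p_{n+1}\rangle$$
satisfy
$$\sup_n|R_n|=\infty,\qquad\sum_nR_n^2\|p_{n+1}-p_n\|^2<\infty.\tag{3.4}$$
For any choice of unit vectors,
$$R_{n+1}-R_n=\langle e_n,p_{n+1}\rangle-\tfrac12R_n\|p_{n+1}-p_n\|^2.\tag{3.5}$$

The construction proceeds in stages $k=1,2,\dots$. Suppose that $p_0,\dots,p_N$ have been fixed before stage $k$. Put $\Lambda=k+|R_N|$ and $\varepsilon=2^{-k}\Lambda^{-2}$. We describe a tentative continuation.

First move from $p_N$ to $p_{N'}=w$ along a great circle of $Y$, in so many equal steps that their squared lengths add up to at most $\varepsilon/2$. Next, by Lemma 2.6, choose $z_n\in H_0$ vanishing outside some interval $N'<n<N''$, with
$$\|z_n\|\le\tfrac12,\qquad\sum\|z_{n+1}-z_n\|^2\le\varepsilon/4,\qquad\sum\langle e_n,z_{n+1}\rangle>3\Lambda.$$
For $N'\le n\le N''$, consider the unit vectors
$$p_n^\pm=\sqrt{1-\|z_n\|^2}\,w\pm z_n.$$
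They satisfy $\|p^\pm_{n+1}-p^\pm_n\|^2\le2\|z_{n+1}-z_n\|^2$. The two sums $\sum_{n=N'}^{N''-1}\langle e_n,p^\pm_{n+1}\rangle$ differ by more than $6\Lambda$, so one of them has modulus greater than $3\Lambda$. Continue with that sign. Altogether,
$$\sum_{n=N}^{N''-1}\|p_{n+1}-p_n\|^2\le\varepsilon.$$

If $|R_n|\le\Lambda$ held for all $N\le n\le N''$, then (3.5) would bound the modulus of the chosen sum by $2\Lambda+\Lambda\varepsilon/2\le3\Lambda$. Hence there is a first index $N^*\in(N,N'']$ with $|R_{N^*}|>\Lambda$. Keep the vectors up to $p_{N^*}$ and discard the rest. This stage reaches $|R_{N^*}|>k$ and contributes at most $\Lambda^2\varepsilon=2^{-k}$ to the series in (3.4). So (3.4) holds.

*Step 2.* Put $\xi_n=R_np_n$ and $\eta_{n+1}=\xi_n+e_n'-\xi_{n+1}$. Then $\eta_{n+1}$ is the component of $R_n(p_n-p_{n+1})+e_n'$ orthogonal to $p_{n+1}$. Hence
$$\langle\eta_{n+1},\xi_{n+1}\rangle=0,\qquad\|\eta_{n+1}\|\le|R_n|\,\|p_{n+1}-p_n\|+\|e_n\|.$$
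Thus $\{\eta_n\}$ is square summable, and so is $\xi_{n+1}-\xi_n=e_n'-\eta_{n+1}$. By Lemma 2.4 and the Cauchy–Schwarz inequality, the numbers
$$c_n=\|\eta_n\|\sup_{m\ne n}\frac{\|\xi_m-\xi_n\|}{|m-n|},\qquad n\ge1,$$
are summable. Moreover,
$$\langle\eta_n,\xi_m\rangle=\langle\eta_n,\xi_m-\xi_n\rangle\le c_n|m-n|,\qquad m,n\ge1.\tag{3.6}$$

*Step 3.* Let $\nu=1+\sup\|e_n\|+2\sum c_n$. Put $\tau_0=0$ and, for $n\ge1$,
$$s_n=-\nu+2\sum_{1\le k<n}c_k+c_n,\qquad\tau_n=\tau_{n-1}+\langle e_{n-1},u\rangle-s_n.$$
Then $\tau_n-\tau_{n-1}\ge1$. The function
$$\psi(\tau)=-\nu\tau+2\sum_{n\ge1}c_n\max\{\tau-\tau_n,0\}$$
is convex and Lipschitz, and its one-sided derivatives at $\tau_n$ are $s_n\pm c_n$. So the affine functions $\ell_n(\tau)=\psi(\tau_n)+s_n(\tau-\tau_n)$ satisfy
$$\ell_n(\tau)\le\psi(\tau)-c_n|\tau-\tau_n|.\tag{3.7}$$

For $\tau\in\mathbb R$ and $\xi\in Y$, define
$$G(\tau u+\xi)=\max\Big\{\psi(\tau),\ \sup_{n\ge1}\big(\ell_n(\tau)+\langle\eta_n,\xi\rangle\big)\Big\}.$$
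By (3.7), $G(\tau u)=\psi(\tau)\le G(\tau u+\xi)$. Since $\{s_n\}$ and $\{\eta_n\}$ are bounded, $G$ is a finite, Lipschitz, convex function. Orthogonal projection onto $\mathbb Ru$ does not increase $G$, so $\operatorname{prox}_G$ maps $\mathbb Ru$ into itself. Therefore $\tilde x_n\in\mathbb Ru$ for all $n$.

Let $m\ge1$. At the point $\tau_mu+\xi_m$, inequalities (3.6) and (3.7) give
$$\ell_n(\tau_m)+\langle\eta_n,\xi_m\rangle\le\psi(\tau_m)-c_n|\tau_m-\tau_n|+c_n|m-n|\le\psi(\tau_m),$$
with equality for $n=m$. Thus the $m$-th affine function attains the value of $G$ there, and $s_mu+\eta_m\in\partial G(\tau_mu+\xi_m)$. By construction,
$$(\tau_{m-1}u+\xi_{m-1})+e_{m-1}-(\tau_mu+\xi_m)=s_mu+\eta_m.$$
It follows by induction that the inexact iterates in (3.3) are $x_m=\tau_mu+\xi_m$. Hence $\|x_m-\tilde x_m\|\ge|R_m|$, and $d(G)=\infty$ by (3.4).

We have shown that (c) fails in every case. In Cases 1 and 2 the function $G$ attains its minimum, so (d) fails too. In Case 3, $\psi(\tau)\to-\infty$ as $\tau\to\infty$, so $G_\lambda=\max\{G,-\lambda\}$ attains its minimum. The subdifferentials of $G$ and $G_\lambda$ agree where $G>-\lambda$. Any fixed number of iterates in (3.3) is therefore unchanged when $G$ is replaced by $G_\lambda$ with $\lambda$ large. So $d(G_\lambda)\to\infty$, and (d) fails. □

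Condition (a) is also necessary for the purely forward method. Let $\varphi$ be the Moreau envelope of $G$, so that $I-\nabla\varphi=\operatorname{prox}_G$. Run $v_{n+1}=v_n-\nabla\varphi(v_n)+e_n$, and its exact version $\tilde v_n$, from a point of $\partial G(0)$. Then $x_n=\operatorname{prox}_G(v_n)$ and $\tilde x_n=\operatorname{prox}_G(\tilde v_n)$, so $\sup\|v_n-\tilde v_n\|\ge d(G)$.

**Corollary 3.2.** *Let $H$ be any Hilbert space, let $A:H\to H$ be $\alpha$-inverse strongly monotone, and let $B$ be maximal monotone with $(A+B)^{-1}(0)\ne\emptyset$. If $0<\underline r\le r_n\le\bar r<2\alpha$ and $\{e_n\}\in\mathcal E_2(H)$, then $x_{n+1}=J^B_{r_n}(x_n-r_nAx_n+e_n)$ converges weakly to a zero of $A+B$.*

*Proof.* This is known when $e_n\equiv0$ [3], so each $\{x^m_n\}_n$ converges weakly to a zero $p_m$. By Theorem 3.1, $\varepsilon_m:=\sup_{n\ge m}\|x_n-x_n^m\|\to0$. Hence $\|p_m-p_l\|\le\varepsilon_m+\varepsilon_l$, and $\{p_m\}$ converges to a point $p$ of the closed set $(A+B)^{-1}(0)$. For $\|y\|=1$ we have $\limsup_n|\langle x_n-p,y\rangle|\le\varepsilon_m+\|p_m-p\|$. Let $m\to\infty$. □

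For a fixed convex minimization problem with a solution, slower oscillations can be allowed. Write $e(W)=\sum_{n\in W}e_n$. Let $\Delta_j=\{2^j,\dots,2^{j+1}-1\}$. For $0\le k\le j$, let $\mathcal D_{j,k}$ be the partition of $\Delta_j$ into consecutive intervals of length $2^k$, which we call dyadic. Put
$$U_j=\sum_{k=0}^j\Big(\sum_{Q\in\mathcal D_{j,k}}\|e(Q)\|^2\Big)^{1/2}.$$

**Theorem 3.4.** *Let $H$ be a Hilbert space. Let $\varphi:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, let $g:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and suppose that $F=\varphi+g$ has a minimizer. Let $0<\underline r\le r_n\le\bar r<2/L$ and*
$$x_{n+1}=\operatorname{prox}_{r_ng}\big(x_n-r_n\nabla\varphi(x_n)+e_n\big).$$
*If*
$$\sum_jU_j^2<\infty\qquad\text{and}\qquad\sum_j\|e(\Delta_j)\|<\infty,\tag{3.8}$$
*then $\sum_{n\ge1}(F(x_n)-\min F)<\infty$, and $\{x_n\}$ converges weakly to a minimizer of $F$.*

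*Proof.* We may assume that $\min F=0$. Put $z_n=x_{n+1}$ and $\delta_n=\|z_n-z_{n-1}\|^2$.

*Step 1: the basic inequality.* For $y\in\operatorname{dom}g$ and $n\ge1$,
$$r_n(g(z_n)-g(y))\le\langle z_{n-1}-r_n\nabla\varphi(z_{n-1})+e_n-z_n,\ z_n-y\rangle,$$
$$\varphi(z_n)-\varphi(y)\le\langle\nabla\varphi(z_{n-1}),z_n-y\rangle+\tfrac L2\delta_n.$$
Together these give
$$\|z_n-y\|^2+2r_n(F(z_n)-F(y))\le\|z_{n-1}-y\|^2+2\langle e_n,z_n-y\rangle+(r_nL-1)\delta_n.\tag{3.9}$$
The last term is at most $\delta_n$. Take $y=z_{n-1}$, put $\mu=2-\bar rL$, and use $2\|e_n\|\sqrt{\delta_n}\le\frac\mu2\delta_n+\frac2\mu\|e_n\|^2$. We get
$$\frac{\mu}{4\bar r}\delta_n\le F(z_{n-1})-F(z_n)+\frac{\|e_n\|^2}{\mu\underline r}.$$
Since $\sum_{n\ge1}\|e_n\|^2\le\sum U_j^2$, it follows that $\sum\delta_n<\infty$. Set
$$D_j=\sum_{n\in\Delta_j}\delta_n,\qquad\Phi_j=\sum_{n\in\Delta_j}F(z_n).$$

*Step 2: a dyadic expansion.* Fix $j$, and write $U=U_j$ and $\mathcal D_k=\mathcal D_{j,k}$. The letters $P$ and $Q$ denote dyadic subintervals of $\Delta_j$. Let $m_P$ be the mean of $z_n$ over $P$, and put
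$$\sigma_P^2=\frac1{|P|}\sum_{n\in P}\|z_n-m_P\|^2=\frac1{|P|^2}\sum_{\substack{s,t\in P\\ s<t}}\|z_t-z_s\|^2,\qquad V^2=\max_k\sum_{P\in\mathcal D_k}\sigma_P^2.$$
For $Q\ne\Delta_j$ with parent $\hat Q$, let $d_Q=m_Q-m_{\hat Q}$. Then $\|d_Q\|\le\sigma_{\hat Q}$. Consequently
$$\sum_{Q\in\mathcal D_k}\|d_Q\|^2\le2V^2\quad(k<j),\qquad\sum_{Q\ne\Delta_j}\|e(Q)\|\,\|d_Q\|\le\sqrt2\,UV.\tag{3.10}$$

Let $M_P$ be the maximum of $\|e(W)\|$ over all intervals $W\subset P$. Every such $W$ is a disjoint union of dyadic intervals, at most two of each length. Hence
$$M_P\le\sqrt2\sum_i\Big(\sum_{Q\in\mathcal D_i,\ Q\subset P}\|e(Q)\|^2\Big)^{1/2},$$
and Minkowski's inequality gives
$$\sum_{P\in\mathcal D_k}M_P^2\le2U^2.\tag{3.11}$$
Finally, for $n\in P$, the vector $z_n-m_P$ is the sum of the $d_Q$ with $n\in Q\subsetneq P$. So for every interval $W\subset P$,
$$\sum_{n\in W}\langle e_n,z_n-m_P\rangle=\sum_{Q\subsetneq P}\langle e(Q\cap W),d_Q\rangle.\tag{3.12}$$

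*Step 3: the oscillation of the iterates at every scale.* Let $s<t$ lie in $P$, and sum (3.9) with $y=z_s$ over $W=\{s+1,\dots,t\}$. Since $F\ge0$,
$$\|z_t-z_s\|^2\le2\bar r|P|F(z_s)+\sum_{n\in P}\delta_n+2\sum_{n\in W}\langle e_n,z_n-z_s\rangle.$$
An interval that meets $W$ but is not contained in $W$ contains $s$ or $t$. Therefore (3.12) gives
$$\sum_{n\in W}\langle e_n,z_n-z_s\rangle\le M_P\|z_s-m_P\|+\sum_{Q\subsetneq P}\|e(Q)\|\|d_Q\|+\sum_{\substack{Q\subsetneq P\\ Q\cap\{s,t\}\ne\emptyset}}M_Q\|d_Q\|.$$
There are at most $|P|^2/2$ pairs $s<t$, and at most $|Q||P|$ of them meet a given $Q$. Summing over the pairs and dividing by $|P|^2$, we obtain
$$\sigma_P^2\le2\bar r\sum_{n\in P}F(z_n)+\frac12\sum_{n\in P}\delta_n+2M_P\sigma_P+\sum_{Q\subsetneq P}\|e(Q)\|\|d_Q\|+2\sum_{Q\subsetneq P}\frac{|Q|}{|P|}M_Q\|d_Q\|.$$
Sum this over $P\in\mathcal D_l$. By (3.10) and (3.11), the last three terms contribute at most
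$$2\sqrt2\,UV+\sqrt2\,UV+4UV\sum_{k<l}2^{k-l}\le9UV.$$
Taking the maximum over $l$ gives $V^2\le2\bar r\Phi_j+D_j/2+9UV$, and so
$$V^2\le4\bar r\Phi_j+D_j+81U^2.$$
Since $2\sqrt2\,UV\le\frac{\underline r}{4\bar r}V^2+\frac{8\bar r}{\underline r}U^2$, we conclude that
$$D_j+2\sqrt2\,UV\le\underline r\,\Phi_j+\gamma_j,\tag{3.13}$$
where $\gamma_j$ is a fixed multiple of $D_j+U_j^2$. In particular, $\sum\gamma_j<\infty$.

*Step 4: distances to a minimizer.* Let $p$ be a minimizer of $F$. Put
$$\rho_n=\|z_n-p\|,\qquad\lambda_j=\rho_{2^j-1},\qquad R_j=\max_{n\in\Delta_j}\rho_n.$$
Split an interval $W\subset\Delta_j$ into disjoint dyadic intervals $P_i$, at most two of each length, and apply (3.12) on each $P_i$. By (3.10),
$$\sum_{n\in W}\langle e_n,z_n-p\rangle\le R_j\sum_i\|e(P_i)\|+\sqrt2\,UV.$$
Here $\sum_i\|e(P_i)\|\le\sqrt2\,U$, and for $W=\Delta_j$ a single piece is enough. Now sum (3.9) with $y=p$ and use (3.13). For the whole block we get
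$$\lambda_{j+1}^2+\underline r\,\Phi_j\le\lambda_j^2+2\|e(\Delta_j)\|R_j+\gamma_j,\tag{3.14}$$
and for $2^j-1\le s\le t\le2^{j+1}-1$ we get
$$\rho_t^2\le\rho_s^2+2\sqrt2\,U_jR_j+\underline r\,\Phi_j+\gamma_j.\tag{3.15}$$

Take $s=2^j-1$ in (3.15), bound $\Phi_j$ by (3.14), and use $\|e(\Delta_j)\|\le U_j$. This gives $R_j^2\le2\lambda_j^2+5U_jR_j+2\gamma_j$, whence
$$R_j^2\le4\lambda_j^2+25U_j^2+4\gamma_j.$$
Using $2R_j\le1+R_j^2$ in (3.14), we find
$$\lambda_{j+1}^2+\underline r\,\Phi_j\le\big(1+4\|e(\Delta_j)\|\big)\lambda_j^2+\gamma_j',\qquad\sum\gamma_j'<\infty.$$
By (3.8), $\{\lambda_j\}$ converges and $\sum\Phi_j<\infty$. In particular $\{R_j\}$ is bounded, and (3.15) gives
$$\lambda_{j+1}^2-o(1)\le\rho_n^2\le\lambda_j^2+o(1)\qquad\text{uniformly for }n\in\Delta_j.$$
Thus $\|x_n-p\|$ converges for every minimizer $p$. Since $F(x_n)\to0$, every weak cluster point of $\{x_n\}$ is a minimizer. By Opial's lemma [9], these two facts imply weak convergence to a minimizer. □

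**Corollary 3.3.** *Let $H$ be a separable Hilbert space, and let $e_n$ be square integrable $H$-valued random variables with $\mathbb E\langle e_m,e_n\rangle=0$ for $m\ne n$. If*
$$\sum_n\mathbb E\|e_n\|^2\log^2(n+2)<\infty,$$
*then on a single event of probability one the conclusions of Theorem 3.4 hold for all $\varphi$, $g$, $\{r_n\}$ as in that theorem and all $x_0$.*

*Conversely, let $\{\omega_n\}$ be positive and nonincreasing with $\sum\omega_n^2\log^2(n+2)=\infty$. Then there are orthogonal real random errors with $\mathbb Ee_n^2=\omega_n^2$ for which the iterates diverge almost surely, already for $\varphi=g=0$.*

*Proof.* Let $\beta_j=\sum_{n\in\Delta_j}\mathbb E\|e_n\|^2$, so that $\sum(j+1)^2\beta_j<\infty$. By orthogonality,
$$\mathbb EU_j^2\le(j+1)^2\beta_j,\qquad\mathbb E\|e(\Delta_j)\|\le\beta_j^{1/2}.$$
The Cauchy–Schwarz inequality gives $\sum\beta_j^{1/2}<\infty$. Hence (3.8), which involves only the errors, holds almost surely.

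For the converse, Tandori's theorem [13] provides, for every such $\{\omega_n\}$, an orthonormal system $\{\phi_n\}$ on $[0,1]$ such that $\sum\omega_n\phi_n$ diverges almost everywhere. Take $e_n=\omega_n\phi_n$. □

No independence or martingale property is assumed in Corollary 3.3, and the problem may even be chosen after the errors are known. We close with two examples.

**Example 3.1.** Let $\alpha_n=1/(n+2)$ and $e_n=(n+1)^{-s}(\sin n)\,h$, where $h\in E$ and $s>0$. Summation by parts shows that $b_n=-\sum_{k\ge n}e_k$ is $O(n^{-s})$. So Corollary 3.1 applies whenever $s>1/q$, whereas summability requires $s>1$.

The threshold $1/q$ is sharp. Let $E=\mathbb R^2$ with the $\ell^q$ norm, $p=(1,0)$ and $h=(0,1)$. Take $A=0$, $B$ as in (3.2), $r_n=1$, $f\equiv p$ and $x_0=p$. Then $\bar x=p$. Writing $x_n=(R_n,h_n)$, we obtain from (1.1)
$$(n+1)(R_n-1)=\sum_{k=1}^n(k+1)(\|x_k\|-R_k),\qquad2h_{n+1}=(1-\alpha_n)h_n+\frac{\sin n}{(n+1)^s}.$$
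Suppose that $s\le1/q$ and $x_n\to p$. Then $\|x_k\|-R_k\ge c|h_k|^q$ for some $c>0$ and all large $k$. The second identity gives
$$3^q(k+1)\big(|h_k|^q+|h_{k+1}|^q\big)\ge\sin^2k.$$
The first identity now yields $\liminf(R_n-1)>0$, a contradiction.

**Example 3.2.** Regard complex $\ell^2$, with basis $\{u_m\}_{m\ge1}$, as a real Hilbert space. The bounded skew operator defined by $Bu_m=i\tan(2^{-m})u_m$ is maximal monotone, and $B0=0$. Put
$$e_n=m4^{-m}\exp(-in2^{-m})\,u_m\quad\text{for }n\in\Delta_{2m},$$
and $e_n=0$ otherwise. For an interval $W\subset\Delta_{2m}$ we have $\|e(W)\|\le m4^{-m}\min\{|W|,\pi2^m\}$. Hence $U_{2m}=O(m2^{-m/2})$, and (3.8) holds.

On the $m$-th coordinate, $J_1^B$ is multiplication by $\cos(2^{-m})\exp(-i2^{-m})$. So the iterates $x_0=0$, $x_{n+1}=J_1^B(x_n+e_n)$ satisfy
$$\|x_{2^{2m+1}}\|\ge m\,(\cos2^{-m})^{4^m}\ge m/2.$$
By Theorem 3.1, $\{e_n\}\notin\mathcal E_2(H)$. These errors are tolerated by every problem in Theorem 3.4, yet they make the proximal point algorithm unbounded for a solvable linear monotone problem. Thus Theorem 3.4 does not extend to general monotone operators.
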